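# Tree rounding and sparse primal recovery for nonlinear multicommodity flow problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a deterministic polynomial-time method that rounds a multicommodity flow on $m$ arcs to one tree per source. The flow on arc $e$ grows from $y_e$ to at most $4y_e+O(b_e\log m)$, where the *width* $b_e$ is the largest flow that a single source using $e$ sends through one node downstream of $e$. A given nonnegative linear cost grows by at most a constant factor. The logarithm is necessary. We obtain an $O(\log m)$-approximation for minimum-congestion multicommodity confluent flow when arc capacities are equal, or when node capacities do not increase along arcs.

For nonlinear costs, suppose an optimal flow has widths at most $\rho\ge1$ times the arc capacities. For BPR costs with bounded exponents, we show that some convex combination of $O(\rho/\varepsilon)$ shortest-path assignments, with ties broken separately for each source, has relative error at most $\varepsilon$, whatever the size of the network. For Kleinrock costs with utilization bounded away from one, $O(\rho\log m\log(2/\varepsilon))$ further assignments suffice. The order $\rho/\varepsilon$ is optimal for both classes.

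**Key words:** multicommodity flow, confluent flow, primal recovery, Lagrangian relaxation, rounding.

## 1 Introduction

We ask how many trees are needed to represent a good solution of the nonlinear multicommodity flow problem (NMFP)

$$f_*:=\min\Big\{f(y):=\sum_e f_e(y_e):\ y=\sum_{s=1}^S x^s,\ x^s\in F_s\Big\}.\tag{1.1}$$

The network is a directed graph with $m\ge2$ arcs and no loops or isolated nodes. The costs $f_e$ are convex and nondecreasing on $\mathbb R_+$. Commodities are grouped by source: source $s$ sits at node $o_s$ and must deliver $r^s_v\ge0$ units to each node $v\ne o_s$. Its set of *flows* $F_s$ consists of the nonnegative arc vectors that vanish on the arcs entering $o_s$ and have net inflow $r^s_v$ at each $v\neq o_s$.

A *tree flow* is a flow whose support is an arborescence rooted at the source. An *assignment* consists of one tree flow for each source.

In the alternating linearization bundle method of Kiwiel [10], the oracle computes one shortest-path tree per source, and the primal solution is a convex combination of the resulting assignments [10, Sects. 5, 6.2, 7.3]; see also [2]. Thus the method needs at least as many oracle calls as it takes assignments to represent an accurate solution. Carathéodory's theorem bounds this number by $m+1$. Sampling as in [12] gives bounds that grow with the total demand of a source. We show that a local quantity can replace the total demand.

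The *throughput* $x(v)$ of a flow $x$ at node $v$ is its inflow there. The *width* of $x$ at an arc $e$ with $x_e>0$ is

$$b_e(x):=\max\{x(v):\ v\text{ is reachable from the head of }e\text{ in the support of }x\}.\tag{1.2}$$

The head itself counts as reachable. We let $b_e(x):=0$ if $x_e=0$, and $b_e:=\max_s b_e(x^s)$. A tree flow has $b_e(x)=x_e$.

Our first result (Theorem 5.1) rounds any flows $x^s$ with total $y$ to a single assignment whose total flow $Y$ satisfies

$$Y_e\le4y_e+16\,b_e\ln(3m)\ \text{ for all }e,\qquad\langle u,Y\rangle\le3\langle u,y\rangle,\tag{1.3}$$

for any given lengths $u\ge0$. Neither the number of sources, nor their total demands, nor the lengths of their paths enter these bounds.

Our second result (Theorem 5.3 and Corollary 5.4) concerns an optimal flow whose widths are at most $\rho$ times the capacities. For the BPR costs of [10] with bounded exponents, $O(\rho/\varepsilon)$ exact oracle answers at the optimal prices suffice for relative accuracy $\varepsilon$. For Kleinrock costs with utilization bounded away from one, our bound has an additional term logarithmic in $m$.

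With arcs reversed, tree flows are the *confluent flows* that model destination-based routing. The closest earlier work treats one source:

- Chen, Kleinberg, Lovász, Rajaraman, Sundaram and Vetta [5] round a flow with throughputs at most 1 to a tree flow with throughputs at most $1+\ln d$, where $d$ is the degree of the source. They also show that approximating the least congestion within $\frac12\log_2d$ is NP-hard. Their guarantee covers neither costs nor arcs that carried little flow. Applied source by source, it allows these errors to add up.
- Shepherd, Vetta and Wilfong [14] obtain a polylogarithmic factor for monotone node capacities.

Independent rounding at the nodes [6, 7] handles many sources, but it can lose a polynomial factor (Example 7.1). Corollary 5.2 gives the factor $O(\log m)$ for any number of sources, with equal or monotone capacities. We know of no earlier polylogarithmic factor for many sources. Rounding to one or a few paths per demand [12, 15, 16] is a different problem, because those paths need not form trees. For recent work on computing the fractional flows, see [8].

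Our method grows a tree from the source. Its attachment and cycle steps, and the argument that some step always applies, come from [5]. We replace the sink deactivation of [5] by a pipage step [1, 9] between two leaves, so that the undelivered flow leaving each part of the tree stays bounded. A new potential function then controls the exponential moments of all arc flows in terms of their first moments. Lagrangian relaxation controls the first moments.

The results have two limitations. Theorem 5.3 is an existence result, so it does not bound the number of oracle calls of any particular method. Also, different sources must be allowed to break ties differently (Example 7.4).

We state the method in Sect. 2 and analyze it in Sect. 3. Costs are added in Sect. 4. Sect. 5 contains the multicommodity results, Sect. 6 deals with finite precision, and Sect. 7 gives examples and lower bounds.

## 2 The rounding method

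In Sects. 2–4 there is a single source $o$ with demands $r_v$, and $\kappa\in(0,1]$ is a fixed tolerance.

The input is a flow $z$ and, for each node $v$ with $z(v)>0$, a *level* $B_v$ that is an integer power of two. Let $B_o:=\infty$. Each arc $e=(w,v)$ in the support of $z$ has a weight $\omega_e\ge0$ and a rate $\lambda_e$, and we assume that

$$z(v)\le B_v\le B_w\quad\text{and}\quad0<\lambda_e\le\kappa/(4B_v).\tag{2.1}$$

The method grows an arborescence $T$ rooted at $o$, and keeps in $z$ the flow that serves the nodes outside $T$. We use the following terms.

- An arc is *live* if $z_e>0$. A live arc is a *border* arc if its tail is in $T$, and an *inner* arc otherwise.
- A node outside $T$ is *free* if its throughput is positive.
- A *cell* $K$ is a maximal subtree of $T$ whose nodes have a common level $B_K$. Its *outflow* $q_K$ is the total flow on the border arcs leaving it.
- $H$ is the multigraph formed by the live arcs after each cell is contracted to a vertex. Its vertices are the free nodes and the cells with positive outflow.

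For an arc $e$ with head $v$, define

$$g_e(B):=\frac1{1/\lambda_e-2B}\quad(0<B\le B_v),\qquad\bar g_e:=g_e(B_v).$$

The function $g_e$ is increasing, and by (2.1),

$$\lambda_e\le g_e(B)\le\lambda_e/(1-\kappa/2)\le(1+\kappa)\lambda_e.\tag{2.2}$$

For an arc $e$ of $T$, let $T_e$ be the subtree rooted at its head, and let $r(T_e)$ be the total demand in $T_e$. Let $K(e)$ be the cell containing the head, and let $\mathcal C(e)$ be the set of the other cells that meet $T_e$. The latter cells lie within $T_e$. Put

$$Q_e:=\exp\big(\lambda_er(T_e)\big)\prod_{K\in\mathcal C(e)}\big(1+g_e(B_K)q_K\big),\qquad\ell_e:=r(T_e)+\sum_{K\in\mathcal C(e)}q_K.$$

Our *potential* is

$$\Phi:=\sum_{e\in T}\omega_e\phi_e,\qquad\phi_e:=(1+\bar g_eq_{K(e)})(Q_e-1)-\bar g_e\ell_e.\tag{2.3}$$

**Algorithm 2.1**

**Step 0** (*Initiation*). Let $T$ consist of the node $o$.

**Step 1** (*Stopping criterion*). If no arc is live, return $X$ with $X_e:=r(T_e)$ for $e\in T$ and $X_e:=0$ otherwise.

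**Step 2** (*Attachment*). If a free node $v$ has exactly one entering live arc $e$, and $e$ is a border arc, then add $v$ and $e$ to $T$, set $z_e:=0$ and go to Step 1.

**Step 3** (*Cycle step*). Look for a cycle in $H$, with distinct vertices and distinct arcs, that traverses all its inner arcs forward. Border arcs may be traversed in either direction. If there is one, let $\delta$ be the least flow on its forward arcs. Subtract $\delta$ on the forward arcs, add $\delta$ on the backward arcs, and go to Step 1.

**Step 4** (*Path step*). Find a path of border arcs in $H$ between two distinct cells, each of which has exactly one live arc. Consider adding $\delta$ on its forward arcs and subtracting $\delta$ on its backward arcs. The values of $\delta$ that keep $z\ge0$ form an interval $[\delta_-,\delta_+]$ with $\delta_-<0<\delta_+$. Use an endpoint that gives the smaller value of $\Phi$, and go to Step 1.

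Step 3 may move flow between different parts of a cell. This is why the potential depends on $z$ only through the outflows.

**Lemma 2.2** (1) *At all times, every live arc has its head outside $T$, and every node $v$ outside $T$ has net inflow $r_v$ and throughput at most $B_v$. Every cell satisfies $q_K\le B_K$.*

(2) *Step 3 changes no outflow. Step 4 adds $\delta$ to one outflow, subtracts $\delta$ from another, and leaves the rest unchanged.*

(3) *The path required at Step 4 exists.*

(4) *The method stops after at most $m$ changes of $z$ and returns a tree flow within the support of the input flow.*

*Proof.* (1, 2) We use induction. No step creates a live arc, so levels never increase along live arcs or tree arcs.

Suppose Step 2 attaches $v$ to a node of a cell $K$. If $B_v=B_K$, then $v$ joins $K$,. The outflow $q_K$ loses the inflow of $v$ and gains its outflow, so it drops by $r_v$. If $B_v<B_K$, then $q_K$ drops by $z(v)$, and $v$ forms a new cell with outflow $z(v)-r_v\le B_v$.

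Step 3 preserves net inflows at free nodes. The cycle enters a cell by a backward arc and leaves it by a forward arc, so no outflow changes. It enters a free node by a forward arc, on which the flow decreases. Hence no throughput increases.

At Step 4, forward and backward arcs alternate. Hence the throughputs of free nodes and the outflows of intermediate cells do not change. An end cell $K$ has a single live arc, with head $v$ say, so $q_K\le z(v)\le B_v\le B_K$.

(3) Add to $H$ a reverse copy of each border arc, and let $D$ be a strong component that no arc enters.

An inner arc with both ends in $D$ would lie on a simple directed cycle, and Step 3 would apply. Hence no inner arc has its head in $D$. Moreover, a border arc with one end in $D$ has both ends in $D$.

So the border arcs within $D$ connect $D$, and they include all the live arcs that enter its free nodes or leave its cells. They form a tree, since Step 3 does not apply. This tree has at least one arc, and its free nodes have degree at least two, since Step 2 does not apply. Therefore it has two leaves that are cells.

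(4) Each change of $z$ removes a live arc. When none is left, (1) shows that $T$ contains every node with positive demand. ∎

## 3 Analysis

The potential is designed around the following inequality. Let $g_e(B)$ be defined, $0\le t\le q\le B$ and $0\le g'\le g_e(B/2)$. Then

$$\big(1+g_e(B)(q-t)\big)\exp(g't)\le1+g_e(B)q.\tag{3.1}$$

Indeed, the two sides agree at $t=0$, and the logarithmic derivative of the left side is

$$g'-\frac1{1/g_e(B)+q-t}\le g'-\frac1{1/g_e(B)+B}=g'-g_e(B/2)\le0.$$

**Lemma 3.1** *No step of Algorithm 2.1 increases $\Phi$.*

*Proof.* Step 3 leaves $\Phi$ unchanged by Lemma 2.2(2).

Consider Step 4, and write

$$\phi_e=(1+\bar g_eq_{K(e)})Q_e-\big[1+\bar g_e(q_{K(e)}+\ell_e)\big].\tag{3.2}$$

The bracket is affine in $\delta$. The first term is a positive constant times at most two affine functions of $\delta$. When there are two, their slopes have opposite signs. Thus $\Phi$ is concave in $\delta$, and its value at one of the endpoints is at most its value at $\delta=0$.

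Now suppose that Step 2 attaches $v$ to a node $w$ of a cell $K$. Let $t$ be the drop in $q_K$, and let $q':=z(v)-r_v$ be the outflow of $v$.

Consider an old tree arc $e$ with $w\in T_e$. Apart from the change in $q_K$, the attachment has the following effects.

- If $B_v=B_K$, then $t=r_v$, and $Q_e$ gains the factor $\exp(\lambda_er_v)$.
- If $B_v\le B_K/2$, then $t=r_v+q'$, and $Q_e$ gains the factor $\exp(\lambda_er_v)(1+g_e(B_v)q')$.

In both cases the new factor is at most $\exp(g_e(B_K/2)t)$, and the new terms of $\ell_e$ add up to $t$.

Either $K=K(e)$ or $K\in\mathcal C(e)$. In each case the first term of (3.2) contains the factor $1+g_e(B_K)q_K$, and the sum $q_{K(e)}+\ell_e$ contains the term $q_K$. Hence the first term does not increase, by (3.1) and $q_K\le B_K$, and the bracket does not change. So $\phi_e$ does not increase.

For an old tree arc $e$ with $w\notin T_e$, the quantities $Q_e\ge1$ and $\ell_e$ do not change, and $q_{K(e)}$ does not increase. By (2.3), neither does $\phi_e$.

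Finally, let $e=(w,v)$ be the new arc, and let $q$ be the new outflow of the cell containing $v$. Then $q+r_v\le B_v$: this sum equals the old $q_K$ if $v$ joins $K$, and it equals $z(v)$ otherwise. By (3.1),

$$\phi_e=(1+\bar g_eq)\exp(\lambda_er_v)-\big[1+\bar g_e(q+r_v)\big]\le0.\qquad∎$$

**Theorem 3.2** *Under (2.1), Algorithm 2.1 returns a tree flow $X$ within the support of $z$ such that*

$$\sum_e\omega_e\big[\exp(\lambda_eX_e)-1-(1+\kappa)\lambda_eX_e\big]\le0.\tag{3.3}$$

*Proof.* Initially $\Phi=0$, so $\Phi\le0$ at termination. At that time all outflows vanish, so $\phi_e=\exp(\lambda_eX_e)-1-\bar g_eX_e$. Apply (2.2). Arcs outside $T$ contribute zero to (3.3). ∎

## 4 Lagrangian relaxation

### 4.1 Preserving a linear cost

Algorithm 2.1 may put a large flow on an arc that had a tiny one. We make this harmless by running it on a support in which all flows have the same Lagrangian cost. Comparing problems at two traffic scales is familiar from the bicriteria bound of [13].

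**Theorem 4.1** *Let $x$ be a flow. On its support, let $d_e\ge0$, $\omega_e\ge0$ and $0<\lambda_e\le\kappa^2/(16\,b_e(x))$. One linear program and one run of Algorithm 2.1 give a tree flow $X$ within the support of $x$ that satisfies (3.3) and*

$$\langle d,X\rangle\le(1+\kappa)\langle d,x\rangle.\tag{4.1}$$

*Proof.* Delete the arcs outside the support of $x$. For a node $v$ with $x(v)>0$, let $b_v$ be the common width of the arcs entering $v$. Then $x(v)\le b_v$, and $b_v$ does not increase along arcs. Let $z$ solve

$$\min\{\langle d,z\rangle:\ z\text{ is a flow},\ z(v)\le(1+1/\kappa)b_v\text{ for all }v\}.\tag{4.2}$$

This problem is feasible, since $x$ satisfies its constraints. Let $p_v\ge0$ be optimal multipliers of the throughput constraints, and put $d'_e:=d_e+p_v$ for each arc $e$ with head $v$.

Then $z$ minimizes $\langle d',\cdot\rangle$ over all flows. By linear programming duality, $d'$ is a difference of node potentials on the support of $z$. Hence *every* flow $X$ within this support has

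$$\langle d',X\rangle=L:=\langle d',z\rangle=\langle d,z\rangle+(1+1/\kappa)\sum_vp_vb_v,$$

where the last equality is complementary slackness. In particular, $\sum_vp_vb_v\le\kappa L/(1+\kappa)$. Comparing $z$ with $x$ gives

$$L\le\langle d',x\rangle\le\langle d,x\rangle+\sum_vp_vb_v\le\langle d,x\rangle+\frac{\kappa}{1+\kappa}L.$$

Therefore $\langle d,X\rangle\le L\le(1+\kappa)\langle d,x\rangle$.

Let $B_v$ be the least power of two with $B_v\ge(1+1/\kappa)b_v$. Then $B_v<4b_v/\kappa$, and (2.1) holds. Apply Theorem 3.2 to $z$. ∎

### 4.2 Random trees

As in [4], a guarantee for all costs yields a probability distribution.

**Lemma 4.2** *Let $x$ be a flow, and let $b_e\ge b_e(x)$ on its support. There is a random tree flow $X$ within the support of $x$ such that $\mathbb EX\le2x$ and, for each arc $e$ of this support,*

$$\ln\mathbb E\exp\big(\tau(X_e-\mathbb EX_e)\big)\le16\,b_e\tau^2\,\mathbb EX_e\quad\text{if }|\tau|\le1/(16b_e).\tag{4.3}$$

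*Proof.* Let $\kappa:=1$ and $\lambda_e:=1/(16b_e)$. To each of the finitely many tree flows $X$ within the support of $x$, assign the vector with components

$$X_e-2x_e\quad\text{and}\quad\exp(\lambda_eX_e)-1-2\lambda_eX_e.$$

If the convex hull of these vectors missed the nonpositive orthant, some $(d,\omega)\ge0$ would have a positive inner product with all of them. This would contradict Theorem 4.1. So some random $X$ satisfies $\mathbb EX\le2x$ and

$$\mathbb E[\exp(\lambda_eX_e)-1-\lambda_eX_e]\le\lambda_e\mathbb EX_e.$$

For $|\tau|\le\lambda_e$, a comparison of power series gives

$$\exp(\tau X_e)-1-\tau X_e\le(\tau/\lambda_e)^2[\exp(\lambda_eX_e)-1-\lambda_eX_e].$$

Take expectations and use $\ln(1+t)\le t$. ∎

## 5 Application to multicommodity network flows

Let $x^s\in F_s$ have total flow $y$ and widths $b_e=\max_sb_e(x^s)$. All the trees below lie within the supports of the flows $x^s$, so we discard the arcs with $y_e=0$. By a convex combination of assignments we mean the corresponding combination of their total flows.

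### 5.1 Rounding all sources

**Theorem 5.1** *Let $u\ge0$, $\kappa\in(0,1]$, and let $k\ge1$ be an integer. Using $kS$ linear programs and $kS$ runs of Algorithm 2.1, we can find $k$ assignments whose average $Y$ satisfies*

$$Y_e\le(1+\kappa)^2y_e+\frac{16\,b_e}{k\kappa^2}\ln\frac{3m}\kappa\ \text{ for all }e,\qquad\langle u,Y\rangle\le(1+2\kappa)\langle u,y\rangle.\tag{5.1}$$

*Proof.* Splitting each source into $k$ sources with flows $x^s/k$ divides the widths by $k$. So we may assume that $k=1$.

We round the sources one at a time with a pessimistic estimator [11]. Let $y^s:=\sum_{i\le s}x^i$, and let $Y^s$ be the sum of the first $s$ tree flows. Put $\lambda_e:=\kappa^2/(16b_e)$. Put $\theta:=m/(\kappa\langle u,y\rangle)$, or $\theta:=0$ if $\langle u,y\rangle=0$. Define

$$\Psi_s:=\sum_e\exp\big(\lambda_e[Y^s_e-(1+\kappa)^2y^s_e]\big)+\theta\big\langle u,Y^s-(1+\kappa)y^s\big\rangle.$$

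Obtain the $s$th tree flow $X$ by applying Theorem 4.1 to $x^s$ with

$$\omega_e:=\exp\big(\lambda_e[Y^{s-1}_e-(1+\kappa)^2y^s_e]\big),\qquad d_e:=(1+\kappa)\lambda_e\omega_e+\theta u_e.$$

By (3.3), then (4.1) and $1+t\le\exp t$,

$$\begin{aligned}\sum_e\omega_e\exp(\lambda_eX_e)+\theta\langle u,X\rangle&\le\sum_e\omega_e+\langle d,X\rangle\\&\le\sum_e\omega_e\exp\big((1+\kappa)^2\lambda_ex^s_e\big)+(1+\kappa)\theta\langle u,x^s\rangle.\end{aligned}$$

This says that $\Psi_s\le\Psi_{s-1}$. Hence $\Psi_S\le\Psi_0\le m$.

The last term of $\Psi_S$ is at least $-(1+\kappa)m/\kappa$. So each exponential in $\Psi_S$ is at most $3m/\kappa$, which is the first bound.

The same term is at most $m$, which gives the second bound if $\theta>0$. If $\theta=0$, then $u$ vanishes on the support of $y$, and the second bound is trivial. ∎

Taking $k=\kappa=1$ gives (1.3).

### 5.2 Minimum congestion

The *congestion* of a total flow is its largest ratio of load to capacity. We consider two settings:

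(a) the arcs have equal capacities, and the load of an arc is its flow;

(b) the nodes have capacities $c_v>0$ with $c_w\ge c_v$ for each arc $(w,v)$, and the load of a node is its total inflow.

Setting (b) includes equal node capacities.

**Corollary 5.2** *In setting* (a) *or* (b), *let $t_k$ be the least congestion of a convex combination of $k$ assignments. In time polynomial in $k$ and the input size, we can find*

(1) *an average of $k$ assignments with congestion $O(t_k\log m)$;*

(2) *an average of $k\lceil\ln m\rceil$ assignments with congestion $O(t_k)$.*

*In particular, there is a deterministic $O(\log m)$-approximation algorithm for finding an assignment of least congestion.*

*Proof.* (a) Let the capacities be 1. Minimize $t$ subject to $x^s\in F_s$, $y_e\le t$ and $x^s(v)\le kt$ for all $e$, $s$ and $v$.

A convex combination of $k$ tree flows enters each node through at most $k$ arcs. Hence the optimal value $t$ is at most $t_k$. The optimal flows have $b_e\le kt$, and both claims follow from (5.1) with $\kappa=1$.

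(b) Let the flows $x^s$ attain the least fractional congestion $t\le t_k$. Split each node $v$ into an entry node and an exit node, joined by an arc $e_v$, and place sources and demands at the exit nodes. The new network has at most $3m$ arcs, and tree flows in the two networks correspond.

Since capacities do not increase along arcs, both the flow and the width of $e_v$ are at most $tc_v$. Apply (5.1) with $\kappa=1$.

Finite precision is discussed in Sect. 6. ∎

Thus, for equal arc capacities, the widths are necessary as well as sufficient. Congestion $t$ with $k$ assignments requires widths at most $kt$. Conversely, flows with congestion $t$ and such widths give congestion $O(t)$ with $O(k\log m)$ assignments.

### 5.3 Primal recovery

From now on the flows $x^s$ are optimal for (1.1). We assume that each $f_e$ is finite near $y_e$ in $\mathbb R_+$ and differentiable at $y_e$. Let $u_e:=f_e'(y_e)$ be the optimal prices.

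Each $x^s$ minimizes $\langle u,\cdot\rangle$ over $F_s$. By complementary slackness, so does every flow within its support. Hence any assignment within these supports consists of shortest-path trees for $u$, and is an exact oracle answer at $u$.

Suppose there are scales $a_e>0$ and constants $\rho,\Gamma\ge1$ such that

$$b_e\le\rho a_e,\qquad y_e\le\Gamma a_e,\tag{5.2}$$

$$f_e(y_e+t)\le f_e(y_e)+u_et+2u_ea_e\big(\cosh(t/a_e)-1\big)\quad\text{for }-y_e\le t\le a_e.\tag{5.3}$$

Put $\Lambda:=1$ if, for every arc, the inequality in (5.3) holds for all $t\ge-y_e$. Otherwise put $\Lambda:=\ln(4m)$.

**Theorem 5.3** *Assume (5.2)–(5.3), and let $\varepsilon\in(0,1]$. There is a convex combination $Y$ of at most*

$$1600\,\rho/\varepsilon+257\,\rho\Gamma\Lambda\,\lceil\log_2(1+4\Gamma/\varepsilon)\rceil$$

*assignments, each consisting of shortest-path trees for $u$, such that $f(Y)\le f_*+\varepsilon\langle u,y\rangle$.*

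*Proof.* Let $U:=\langle u,y\rangle$, $J:=\lceil\log_2(1+4\Gamma/\varepsilon)\rceil$ and $\eta:=1/(2^J-1)$. Then $\eta\Gamma\le\varepsilon/4$. For $j=1,\dots,J$, put

$$k_j:=\big\lceil640\rho\,2^{-j/2}/\varepsilon+256\rho\Gamma\Lambda\big\rceil.$$

Since $\sum_{j\ge1}2^{-j/2}<2.5$, the sum of the $k_j$ obeys the stated bound. The smallest of them is $k_J$.

*Removing the factor 2 of Lemma 4.2.* Fix $s$, and let $x^s_0:=x^s$. Suppose $x^s_{j-1}\le x^s$ is a flow for the demands $2^{1-j}r^s$. Its widths are at most $b_e$. Let $X^s_j$ be the random tree flow that Lemma 4.2 gives for it, and put

$$x^s_j:=x^s_{j-1}-\tfrac12\mathbb EX^s_j.$$

This vector is nonnegative, so it is a flow for the demands $2^{-j}r^s$, and $x^s_j\le x^s$.

With $\mu_j:=\frac12\sum_s\mathbb EX^s_j$ and $\mu:=\sum_j\mu_j$, we have

$$\mu\le y\quad\text{and}\quad\langle u,\mu_j\rangle=2^{-j}U.\tag{5.4}$$

The equality holds because all these flows use shortest paths.

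*Sampling.* Draw copies $X^s_{j,i}$ of $X^s_j$ for $i=1,\dots,k_j$, independently for all $s,j,i$. Put

$$Y':=\sum_{s,j,i}\frac{X^s_{j,i}}{2k_j},\qquad Y:=(1+\eta)Y'.$$

For fixed $(j,i)$, the flows $2^{j-1}X^s_{j,i}$ form an assignment. It has weight $(1+\eta)2^{-j}/k_j$ in $Y$, and these weights add up to one. Moreover, $\mathbb EY'=\mu$, and $\langle u,Y'\rangle=\langle u,\mu\rangle$ for every outcome.

Define $\Delta:=\eta y+(1+\eta)(Y'-\mu)$. Then $0\le Y\le y+\Delta$ by (5.4), and $\langle u,\Delta\rangle=\eta U$.

Let $V_e:=\sum_j\mu_{j,e}/k_j$. Independence, (4.3) and $(1+\eta)^2\le2$ give

$$\ln\mathbb E\exp\big(\tau(\Delta_e-\eta y_e)\big)\le16\,b_e\tau^2V_e\quad\text{if }|\tau|\le k_J/(16b_e).\tag{5.5}$$

By (5.2) and the choice of $k_J$, this range includes all $|\tau|\le4\Lambda/a_e$. Since $V_e\le y_e/k_J$, we also have

$$16\,b_eV_e/a_e^2\le16\rho\Gamma/k_J\le1/(16\Lambda).\tag{5.6}$$

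*The cost.* Use (5.5) with $\tau=\pm1/a_e$, together with $\cosh t\le\exp(t^2/2)$. This gives $\mathbb E\cosh(\Delta_e/a_e)\le\exp A_e$, where

$$A_e:=\frac{\eta^2y_e^2}{2a_e^2}+\frac{16\,b_eV_e}{a_e^2}\le1.$$

Hence $\exp A_e-1\le2A_e$. By (5.2) and (5.4), the nonnegative random variable

$$R:=\sum_e2u_ea_e\big(\cosh(\Delta_e/a_e)-1\big)$$

satisfies

$$\mathbb ER\le\sum_e4u_ea_eA_e\le2\eta^2\Gamma U+64\rho U\sum_j\frac{2^{-j}}{k_j}\le\frac{\varepsilon U}8+\frac{\varepsilon U}4.$$

By Markov's inequality, $R\le3\varepsilon U/4$ with probability at least $1/2$.

If $\Lambda=\ln(4m)$, we also need $\Delta\le a$. Since $\eta y_e\le a_e/2$, the bounds (5.5)–(5.6) with $\tau=4\Lambda/a_e$ give

$$\mathbb P(\Delta_e>a_e)\le\exp(-2\Lambda+\Lambda)=1/(4m).$$

In either case there is an outcome for which $R\le3\varepsilon U/4$ and (5.3) applies to $t=\Delta_e$ for all $e$. As $f$ is nondecreasing,

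$$f(Y)\le f(y+\Delta)\le f_*+\eta U+R\le f_*+\varepsilon U.\qquad∎$$

### 5.4 Specific arc costs

We consider the two families of costs used in [10].

*Kleinrock's delay* is $f_e(t)=t/(c_e-t)$ for $0\le t<c_e$, and $f_e(t)=\infty$ for $t\ge c_e$.

The *BPR cost* is $f_e(t)=\alpha_et+\beta_et^{\gamma_e}$, with $\alpha_e,\beta_e\ge0$ and $\gamma_e\ge2$. Its *capacity* is

$$c_e:=\big(\alpha_e/(\beta_e\gamma_e)\big)^{1/(\gamma_e-1)},$$

the flow at which the marginal cost reaches $2\alpha_e$. For a linear arc we let $c_e:=\infty$.

**Corollary 5.4** *Suppose an optimal solution of (1.1) has $b_e\le\rho_0c_e$ for all $e$, where $\rho_0\ge1$. Let $\varepsilon\in(0,1]$. Then some convex combination $Y$ of $k$ shortest-path assignments for $u$ has $f(Y)\le(1+\varepsilon)f_*$, with $k$ as follows.*

(1) *For BPR costs with $2\le\gamma_e\le\gamma$,*

$$k=O\big(\rho_0\gamma^2(1/\varepsilon+\log\gamma)\big).$$

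(2) *For Kleinrock costs with $y_e\le(1-\delta)c_e$ for all $e$, where $\delta\in(0,1)$,*

$$k=O\Big(\frac{\rho_0}{\delta^2}\Big(\frac1\varepsilon+\log m\,\log\frac2{\varepsilon\delta}\Big)\Big).$$

*The implied constants are absolute.*

*Proof.* (1) For a linear arc, take $a_e:=\max\{b_e,y_e\}$. For any other arc, take $a_e:=\max\{c_e,y_e\}/(\gamma-1)$. Then (5.2) holds with $\Gamma=\gamma-1$ and $\rho=\rho_0\Gamma$.

For a nonlinear arc, $f_e'(t)=\beta_e\gamma_e(c_e^{\gamma_e-1}+t^{\gamma_e-1})$, so

$$f_e''(t)/f_e'(t)\le(\gamma-1)/\max\{c_e,t\}\quad\text{for }t>0.$$

For $t\ge0$, it follows that $f_e''(y_e+t)\le(u_e/a_e)\exp(t/a_e)$. For $-y_e\le t\le0$, we have $f_e''(y_e+t)\le f_e''(y_e)\le u_e/a_e$.

In both cases $f_e''(y_e+t)\le(2u_e/a_e)\cosh(t/a_e)$. Integrating twice gives (5.3) for all $t\ge-y_e$, so $\Lambda=1$. Since $\langle u,y\rangle\le\gamma f_*$, we may apply Theorem 5.3 with $\varepsilon/\gamma$.

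(2) Take $a_e:=(c_e-y_e)/2$. Then (5.2) holds with $\Gamma=2/\delta$ and $\rho=2\rho_0/\delta$. For $-y_e\le t\le a_e$,

$$f_e(y_e+t)-f_e(y_e)-u_et=\frac{u_et^2}{c_e-y_e-t}\le\frac{u_et^2}{a_e},$$

which implies (5.3). Finally, $u_ey_e=f_e(y_e)\,c_e/(c_e-y_e)$, so $\langle u,y\rangle\le f_*/\delta$. Apply Theorem 5.3 with $\varepsilon\delta$. ∎

## 6 Implementation issues

Algorithm 2.1 makes at most $m$ changes of $z$. Each needs a graph search and at most two evaluations of $\Phi$.

For rational data, let $z$ be a vertex solution of (4.2). The method only adds and subtracts flow values, so all flows remain rational and of polynomial size.

Exponentials are used only to form $\omega$ and $d$ in Theorem 5.1, and to choose an endpoint at Step 4. They cannot become too large. We have $\omega_e=O(m/\kappa)$ by the bound on $\Psi_s$. We also have $\lambda_e\ell_e=O(m)$, because each term of $\ell_e$ is at most the level of the head of $e$.

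Hence polynomially many bits suffice to keep the total increase of $\Psi_s$ caused by rounding errors below $m$. For $\kappa=1$, this gives $\Psi_S\le2m$. The only effect on (1.3) is that $\ln(3m)$ becomes $\ln(4m)$ and the cost factor 3 becomes 4. This justifies the running time claimed in Corollary 5.2.

## 7 Examples and lower bounds

**Example 7.1** (*Independent rounding fails*; cf. [7]). Take layers $0,\dots,n^2$ of $n$ nodes each. Join a single source to layer 0, join consecutive layers completely, and give each node of the last layer a unit demand. The uniform flow has all widths equal to 1.

Let each node choose its parent independently, with probabilities proportional to the flow. Two given nodes of the last layer then have different ancestors in layer 0 with probability $(1-1/n)^{n^2}\le\exp(-n)$. So with probability at least $1-n^2\exp(-n)$, one arc carries $n=\Omega(m^{1/4})$ units. In contrast, (1.3) guarantees $O(\log n)$.

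**Example 7.2** (*The logarithm is necessary*; cf. [5]). For $i=1,\dots,n$, let row $i$ have $i$ nodes, each with demand $1/i$. Join the source to row $n$, and join row $i+1$ completely to row $i$. The uniform flow has throughput 1 at every node of every row.

In a tree flow, the path to row 1 meets every row. Its first arc therefore carries at least $\sum_{i\le n}1/i=\Omega(\log m)$ units. Thus the additive term in (1.3) has the right order, even for one source.

**Example 7.3** (*The order $\rho_0/\varepsilon$ is optimal*). Let one source send $\rho_0$ units over $n$ parallel arcs. Give each arc either the BPR cost $t+t^2/2$ or the Kleinrock cost $t/(1-t)$. In both cases $c_e=1$ and $b_e=\rho_0$, and $f_*\to\rho_0$ as $n\to\infty$.

A convex combination of $k$ assignments uses at most $k$ arcs. By convexity, its cost is at least $\rho_0(1+\rho_0/(2k))$ in both cases. Hence, for large $n$, relative error $\varepsilon$ requires $k>\rho_0/(3\varepsilon)$.

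So Corollary 5.4(1) is tight up to a constant factor for each fixed $\gamma$. For fixed $\delta$, the term $\rho_0/\varepsilon$ in Corollary 5.4(2) cannot be improved.

**Example 7.4** (*Ties must be broken separately*). Join $S$ sources to a hub, and join this hub to a second hub by $S$ parallel arcs. Let each source send one unit to its own destination behind the second hub. The uniform flow has $y_e=b_e=1$ on every arc.

If all sources use one length vector with unique shortest paths, as in the model of [3], then they all choose the same parallel arc. Any convex combination of $k$ such assignments puts at least $S/k$ units on some arc. Thus no bound like (5.1) holds in that model.
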